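# Fixing the Seed of Random Stepsizes Lightens the Tails of SGD and Breaks the Exact Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with isotropic Gaussian data, i.i.d. stepsizes are known to give SGD heavier tails than cyclic stepsizes taking the same values. That comparison averages over the stepsizes. We ask what remains when the stepsize sequence is drawn once and only the data are random. For general data with a positive density and any stationary ergodic schedule, we show that the conditional tail is almost surely regularly varying with a deterministic index. For isotropic Gaussian data this is exactly the cyclic index, so the extra heaviness due to randomization disappears. For nondegenerate i.i.d. and Markovian schedules, the conditional tail is strictly lighter than the averaged one and is not an exact power law: its prefactor oscillates between zero and infinity. Its log–log slope at level $t$ deviates from the tail-index at the scale $(\log t)^{-1/3}$, with Chernoff's distribution as the limit.

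## 1 Introduction

A standard way to minimize a population risk $\mathbb E[f(x,z)]$ is stochastic gradient descent (SGD),
$$x_k=x_{k-1}-\frac{\eta_k}{b}\sum_{i\in\Omega_k}\nabla f(x_{k-1},z_i),$$
where $\eta_k$ is the stepsize and $\Omega_k$ indexes a fresh batch of $b$ samples. Even for least squares with light-tailed data, the iterates develop power-law tails (Gürbüzbalaban et al., 2021; Hodgkinson & Mahoney, 2021). The exponent, called the tail-index, has been used as a proxy for generalization.

Gürbüzbalaban, Hu, Şimşekli and Zhu (2023), hereafter GHSZ, studied how the stepsize schedule affects this index. For isotropic Gaussian data, they showed that drawing the stepsizes independently from a cycle gives heavier tails than running through the cycle. They also showed that a two-state Markovian schedule gives heavier tails as it switches less often.

These results compare a deterministic schedule with a mixture of schedules. Yet once its random seed is fixed, a random schedule is a list of numbers, just as a cycle is. This suggests the following question.

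> *What is the tail of the SGD iterate given the stepsizes that were actually drawn?*

The renewal arguments behind the existing results do not apply, because conditioning leaves a recursion whose law changes aperiodically in time.

**Contributions.** We answer the question in every dimension and for every batch-size, without assuming Gaussian or isotropic data.

- The conditional tail is regularly varying with a deterministic index $\alpha_q$ (Thm. 1).
- For i.i.d. and Markovian stepsizes, one variance parameter decides whether $\alpha_q$ exceeds the averaged index. When it does, the Kesten–Goldie power law fails almost surely, and we find the size of the oscillations (Thm. 2).
- The local slope of the tail obeys a cube-root limit law in $\log t$ (Thm. 3). This is our most precise result.
- In the Gaussian setting of GHSZ, $\alpha_q$ is the cyclic index and depends only on the marginal law of the stepsize (Prop. 1). The averaged variance can be infinite while arbitrarily many conditional moments are finite (Prop. 3).

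All proofs are in the Appendix.

## 2 Technical Background and Literature Review

**Regular variation.** A positive function $L$ is *slowly varying* if $L(at)/L(t)\to1$ as $t\to\infty$ for every $a>0$. A tail of the form $L(t)t^{-\alpha}$ is *regularly varying* with index $\alpha$. We call it an *exact power law* if $L$ has a finite positive limit.

**SGD for linear regression.** For the loss $\frac12(a^Tx-y)^2$, the iterates satisfy
$$x_k=M_kx_{k-1}+q_k,\qquad M_k=I-\frac{\eta_k}{b}\sum_{i\in\Omega_k}a_ia_i^T,\qquad q_k=\frac{\eta_k}{b}\sum_{i\in\Omega_k}a_iy_i .$$
We assume the following throughout.

- **(A1)** The $a_i$ are i.i.d. with a continuous, strictly positive density on $\mathbb R^d$ and finite moments of all orders.
- **(A2)** $y_i=a_i^Tx_*+\zeta_i$. The $\zeta_i$ are i.i.d., non-constant and independent of the $a_i$, with finite moments of all orders.
- **(S1)** The sequence $\eta=(\eta_k)_{k\in\mathbb Z}$ is stationary, ergodic and independent of the data, with values in $[\eta_l,\eta_u]\subset(0,\infty)$. The Lyapunov exponent $\rho=\lim_n n^{-1}\mathbb E\log\|M_n\cdots M_1\|$ is negative.

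Some results also use one of the following.

- **(A3)** $a_i\sim\mathcal N(0,\sigma^2I_d)$.
- **(S2)** $\eta_k$ is a function of $\xi_k$, where $(\xi_k)$ is either i.i.d. or a stationary irreducible finite Markov chain. The chain may be periodic.

A cyclic schedule with a uniformly random phase satisfies (S2). Since $\rho<0$, the recursion has a unique stationary solution, which attracts every initial point (Bougerol & Picard, 1992). We write $x_\infty$ for its value at time $0$.

**Averaged and conditional laws.** Let $\mathbb P^\eta,\mathbb E^\eta$ denote probability and expectation given the whole stepsize sequence. The averaged, or *annealed*, tail-index is
$$\alpha=\sup\{s>0:\mathbb E\|x_\infty\|^s<\infty\}.$$
This is the notion of tail-index that GHSZ compare. We study the conditional, or *quenched*, law through
$$\Lambda(s)=\lim_{n\to\infty}\frac1n\,\mathbb E\log\mathbb E^\eta\|M_n\cdots M_1\|^s,\qquad s>0 .$$
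The limit exists by subadditivity.

**Tails of affine recursions.** Exact power laws for i.i.d. coefficients are due to Kesten (1973), Goldie (1991) and Guivarc'h & Le Page (2016). Damek & Mentemeier (2024) verified the required hypotheses for constant-stepsize SGD. Scalar recursions with Markov-dependent coefficients were treated by de Saporta (2005), Roitershtein (2007) and Collamore (2009). These works average over the trajectory of the chain, conditioning at most on one state, and again obtain exact power laws.

**Random environments.** Quenched and annealed moment thresholds are known to differ for branching processes (Huang & Liu, 2010). Gaussian fluctuations caused by the environment occur for fronts of branching random walks (Černý & Drewitz, 2020). We are not aware of a quenched version of Kesten's theorem for matrix recursions, or of an earlier cube-root law for a tail-index.

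Our proofs use four established ideas:

- random Perron–Frobenius theory (Hafouta & Kifer, 2018; Dragičević et al., 2018);
- extraction of a Bernoulli component from a sum (McDonald, 1979);
- martingale approximation (Gordin, 1969);
- maximization of Brownian motion minus a parabola (Chernoff, 1964; Kim & Pollard, 1990).

## 3 Main Results

**Stationary ergodic stepsizes.** Our first result needs no mixing assumption.

**Theorem 1.** *The function $\Lambda$ has a unique positive zero $\alpha_q$. For almost every $\eta$, there are a slowly varying function $L_\eta$ and a positive, continuous, even function $e_\eta$ on $\mathbb S^{d-1}$ such that*
$$\mathbb P^\eta(u^Tx_\infty>t)\sim e_\eta(u)\,L_\eta(t)\,t^{-\alpha_q}\qquad(t\to\infty),$$
*uniformly in $u\in\mathbb S^{d-1}$.*

**I.i.d. and Markovian stepsizes.** Under (S2), define
$$\mu=\Lambda'(\alpha_q),\qquad \tau^2=\Lambda''(\alpha_q),\qquad \gamma^2=\lim_{n\to\infty}\frac1n\operatorname{Var}\big(\log\mathbb E^\eta\|M_n\cdots M_1\|^{\alpha_q}\big).$$
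We prove that these quantities exist and that $\mu,\tau>0$. Cyclic schedules have $\gamma=0$. Prop. 2 gives simple conditions for $\gamma>0$.

**Theorem 2.** *Assume (S2).*

*(i) We have $\alpha\le\alpha_q$, with equality if and only if $\gamma=0$.*

*(ii) If $\gamma>0$, then $\log L_\eta(t)/\sqrt{\log t}$ converges in distribution to $\mathcal N(0,\gamma^2/\mu)$. Moreover, almost surely and for both signs,*
$$\limsup_{t\to\infty}\frac{\pm\log L_\eta(t)}{\sqrt{2\log t\,\log\log\log t}}=\frac{\gamma}{\sqrt\mu}.$$
*In particular, $t^{\alpha_q}\mathbb P^\eta(u^Tx_\infty>t)$ has lower limit $0$ and upper limit $\infty$.*

Next, fix $u\in\mathbb S^{d-1}$ and consider the *local tail-index*
$$\alpha_\eta(t)=\log_2\frac{\mathbb P^\eta(u^Tx_\infty>t)}{\mathbb P^\eta(u^Tx_\infty>2t)}.$$
This is the decay rate seen on a log–log plot over one doubling. Let $\mathcal Z=\operatorname{argmax}_{r\in\mathbb R}\{\mathcal B(r)-r^2\}$, where $\mathcal B$ is a standard two-sided Brownian motion. The law of $\mathcal Z$ is Chernoff's distribution.

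**Theorem 3.** *Assume (S2) and $\gamma>0$. As $t\to\infty$,*
$$(\log t)^{1/3}\big(\alpha_\eta(t)-\alpha_q\big)\ \Longrightarrow\ \Big(\frac{2\gamma}{\tau}\Big)^{2/3}\mathcal Z .$$

The exponent $1/3$ has the following explanation. An excursion to level $t$ takes about $N=(\log t)/\mu$ steps. Changing its duration by $j$ costs order $j^2/N$ in log-probability. It can also gain order $\sqrt j$ by starting at a favorable place in the stepsize sequence. These effects balance at $j\asymp N^{2/3}$, which changes the slope by order $N^{-1/3}$.

**Remark 1.** The quantity $\alpha_\eta(t)$ is defined from the conditional law itself, so its error does not shrink with more samples. The conditional law describes the iterate at a given late time across runs that share a schedule. Averaging over time within one run, or over runs with fresh schedules, gives the annealed law instead.

## 4 Comparisons of Tail-Indices

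Under (A3), write $h(s;\eta)=\mathbb E\|(I-\frac\eta b\sum_{i=1}^ba_ia_i^T)e_1\|^s$ for a fixed stepsize $\eta$. The index $\alpha^{(m)}$ of a cycle $(c_1,\dots,c_m)$ solves $\prod_{i}h(s;c_i)=1$, as shown by GHSZ.

**Proposition 1.** *Under (A3), $\alpha_q$ is the positive solution of $\mathbb E\log h(s;\eta_1)=0$. In particular, if $\eta_1$ is uniform on the entries of a cycle, then $\alpha_q=\alpha^{(m)}$, whatever the dependence between the stepsizes.*

For the two-state chain of GHSZ, the annealed index varies with the switching probability $p$. The quenched index equals $\alpha^{(m)}$ for every $p\in(0,1]$.

**Proposition 2.** *Assume (S2). Then $\gamma>0$ in each of the following cases.*

*(i) Either (A3) holds or $\alpha_q\ge1$. In addition, the stepsizes are i.i.d. and non-constant, or the chain has self-loops at two states with different stepsizes.*

*(ii) (A3) holds, and for some $\eta<\eta'<\eta''$ the chain can alternate indefinitely between $\eta$ and $\eta'$, and also between $\eta'$ and $\eta''$.*

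Under (A3), this covers non-constant i.i.d. schedules. It also covers the two-state chain of GHSZ and their chains on increasing grids of at least three points, for all $0<p<1$.

The gap between the two indices is unbounded.

**Proposition 3.** *Assume (A3) with $\sigma=1$ and $b=d\ge7$. Let the stepsizes be i.i.d. uniform on $\{1/2,5/4\}$. Then $\rho<0$ and $\mathbb E\|x_\infty\|^2=\infty$, whereas $\alpha_q>2$. Moreover, $\alpha_q\to\infty$ as $d\to\infty$.*

## 5 Conclusion

For isotropic Gaussian data, the extra tail weight of random over cyclic stepsizes comes entirely from averaging over schedules. Given the schedule, randomness leaves the index at its cyclic value and replaces the tail constant with an oscillating slowly varying function. Regular variation and the fluctuation laws hold for general data satisfying (A1)–(A2). For anisotropic data the order of the stepsizes can enter $\Lambda$, and we do not claim that $\alpha_q$ equals a cyclic index.

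## A Technical Background

**Cited limit theorems.** Let $\mathcal M_n$ be a martingale with stationary ergodic increments of variance $\gamma^2\in(0,\infty)$. Then $n^{-1/2}\mathcal M_{\lfloor n\cdot\rfloor}$ converges weakly to $\gamma$ times Brownian motion (Billingsley, 1968). Also, $\limsup_n\pm\mathcal M_n/\sqrt{2n\log\log n}=\gamma$ almost surely (Stout, 1970). Two-sided Brownian motion minus a parabola almost surely has a unique maximizer (Kim & Pollard, 1990).

**Notation.** From now on time runs backward, so that index $k$ denotes the $k$-th most recent step. This preserves (S1) and (S2). It also preserves $\Lambda$ and $\gamma$, because the $M_k$ are symmetric. For a unit vector $u$, set
$$v_n=M_n\cdots M_1u=e^{S_n}u_n,\quad \|u_n\|=1,\qquad x^{(k)}=\sum_{n\ge k}M_{k+1}\cdots M_nq_{n+1}.$$
Then $x_\infty=x^{(0)}$, and
$$u^Tx_\infty=T_k+v_k^Tx^{(k)},\qquad T_k=\sum_{n<k}v_n^Tq_{n+1}.\tag{1}$$
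Under $\mathbb P^\eta$, the vector $x^{(k)}$ is independent of $(T_k,v_k)$.

Let $\nu$ be the uniform probability on the sphere, and define
$$P_k^sf(u)=\mathbb E^\eta\big[\|M_ku\|^sf(M_ku/\|M_ku\|)\big],$$
$$Z_{k,n}(u)=\mathbb E^\eta\|M_n\cdots M_{k+1}u\|^s,\qquad \bar Z_{k,n}=\mathbb E^\eta\|M_n\cdots M_{k+1}\|^s .$$
Constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. They do not depend on $u$, on time indices or on the realized stepsizes, and they are uniform for $s$ in compact subsets of $(0,\infty)$. The symbol $\asymp$ means equality up to such constants.

## B Technical Lemmas

Lemmas 1–5 hold for every sequence of stepsizes in $[\eta_l,\eta_u]$, with $x^{(k)}$ considered whenever its series converges.

**Lemma 1.** *(i) The vector $M_ku$ has a density that is at least $c$ on $\{\|v\|\le1/2\}$. Also, $\mathbb P^\eta(\|M_ku\|\ge2)\ge c$.*

*(ii) For all $a\in\mathbb R$, $\mathbb P^\eta(|u^Tx^{(k)}-a|>c)\ge c$.*

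**Lemma 2.** *There are continuous even functions $\psi_k^s\asymp1$ with $\nu(\psi_k^s)=1$, and bounded numbers $\phi_k(s)$, such that $P_k^s\psi_k^s=e^{\phi_k(s)}\psi_{k-1}^s$. With $\Lambda_n=\sum_{k=1}^n\phi_k$, the following hold.*

*(i) $Z_{k,n}(u)\asymp\bar Z_{k,n}\asymp e^{\Lambda_n(s)-\Lambda_k(s)}$.*

*(ii) $\phi_k(s)$ is a fixed function of $(\eta_k,\eta_{k+1},\dots)$. Changing the stepsizes with indices above $n$ changes it by at most $C\theta^{n-k}$.*

*(iii) Near any $s_0>0$, the $\phi_k$ are analytic, with derivatives of each order bounded uniformly in $k$ and $\eta$. Statement (ii) also holds for $\phi_k'(s_0)$.*

It follows that $\Lambda(s)=\mathbb E\phi_1(s)$, and that this identity may be differentiated. Step 1 of the proof of Theorem 1 uses only Lemmas 1–2 to show that $\alpha_q$ exists and $\mu>0$. Fix a small closed interval $\mathcal I$ centered at $\alpha_q$, with (iii) valid on a neighborhood of $\mathcal I$.

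For $s\in\mathcal I$, define the tilted law $\widetilde{\mathbb P}_s$ of $(v_1,\dots,v_n)$ by its density with respect to $\mathbb P^\eta$:
$$e^{sS_n-\Lambda_n(s)}\,\psi_n^s(u_n)/\psi_0^s(u).\tag{2}$$

**Lemma 3.** *Let $s\in\mathcal I$.*

*(i) For measurable $0\le g\le1$, $|\ell|\le1$ and $0<\delta<1$,*
$$\widetilde{\mathbb E}_sg(u_n,S_n+\ell)\le(1+\delta)\,\widetilde{\mathbb E}_sg(u_n,S_n)+Ce^{-c\delta^2n}.$$

*(ii) If $n\ge C$ and $|\lambda-\Lambda_n'(s)|\le cn$, then*
$$\mathbb P^\eta(S_n>\lambda)\ge\frac cn\exp\Big(\Lambda_n(s)-s\lambda-\frac{C(\lambda-\Lambda_n'(s))^2}{n}\Big).$$

*(iii) $\tau^2>0$.*

For the next two lemmas, write
$$F(\lambda)=\mathbb P^\eta(u^Tx_\infty>e^\lambda),\qquad D_n(\lambda)=\inf_{s\in\mathcal I}\big(\Lambda_n(s)-s\lambda\big),\qquad \pi_n=(n+1)^{2\max\mathcal I}.$$

**Lemma 4.** *For $\lambda\ge0$,*
$$F(\lambda)\le C\sum_{n\ge0}\pi_ne^{D_n(\lambda)}.\tag{3}$$
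*If also $s\in\mathcal I$, $n\ge C$ and $|\lambda-\Lambda_n'(s)|\le cn$, then*
$$F(\lambda)\ge\frac cn\exp\Big(\Lambda_n(s)-s\lambda-\frac{C(\lambda-\Lambda_n'(s))^2}{n}\Big)-Ce^{-(\alpha_q+1)\lambda}.\tag{4}$$

The next lemma replaces the renewal theorem.

**Lemma 5.** *There is $c_0>0$ with the following property. Let $\lambda\ge C$, $s\in\mathcal I$, $0<\delta<1$ and $0\le\ell\le\log2$. Let $J$ be a finite set of integers, all at least $\lambda/(2\mu)$. Then*
$$|e^{s\ell}F(\lambda+\ell)-F(\lambda)|\le C(\delta+e^{-c\lambda})F(\lambda)+C\mathcal E,$$
*where*
$$\mathcal E=e^{-c_0\delta^2\lambda}\sum_{n\in J}\pi_ne^{\Lambda_n(s)-s\lambda}+\sum_{n\notin J}\pi_ne^{D_n(\lambda)}+e^{-(\alpha_q+1)\lambda}.$$

**Lemma 6.** *Assume (S2). Each of $W_n:=\Lambda_n(\alpha_q)$ and $\Lambda_n'(\alpha_q)-\mu n$ differs by at most $C$ from a martingale with bounded, stationary, ergodic increments, relative to $\mathcal F_n=\sigma(\xi_j:j\le n)$. For $W_n$, the increments have variance $\gamma^2$.*

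## C Technical Proofs

### C.1 Proofs of Results in Section 3

#### Proof of Theorem 1

*Step 1: the zero of $\Lambda$.* Choose $n$ with $\mathbb E\log\|M_n\cdots M_1\|<0$. For all small $s>0$, subadditivity and Jensen's inequality give
$$n\Lambda(s)\le\log\mathbb E\|M_n\cdots M_1\|^s<0.$$
By Lemma 1(i), $\Lambda(s)\ge\log(c2^s)$ with $c$ independent of $s$. Since $\Lambda$ is convex, it has a unique positive zero, and $\mu>0$.

*Step 2: regular variation.* Let $J_0$ be the set of integers in $[\lambda/(2\mu),2\lambda/\mu]$. Choose $z>0$ such that $\alpha_q\pm z\in\mathcal I$ and
$$\Lambda(\alpha_q+z)<\tfrac32\mu z,\qquad \Lambda(\alpha_q-z)<-\tfrac34\mu z.$$
Use $s=\alpha_q+z$ for $n$ below $J_0$, and $s=\alpha_q-z$ for $n$ above it. By the ergodic theorem, $D_n(\lambda)+\alpha_q\lambda$ is at most $-z\lambda/4+C_\eta$ in the first case and $-\mu zn/4+C_\eta$ in the second, where $C_\eta<\infty$ almost surely. Thus, for large $\lambda$,
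$$\sum_{n\notin J_0}\pi_ne^{D_n(\lambda)}\le e^{-(\alpha_q+c)\lambda}.\tag{5}$$

Almost surely, $\Lambda_n(\alpha_q)=o(n)$ and $\Lambda_n'(\alpha_q)=\mu n+o(n)$. Taking $s=\alpha_q$ and $n=\lfloor\lambda/\mu\rfloor$ in (4) gives
$$\inf_uF(\lambda)\ge e^{-\alpha_q\lambda-o(\lambda)}.\tag{6}$$
Apply Lemma 5 with $s=\alpha_q$, $J=J_0$ and fixed $\delta$. By (5) and (6), $\mathcal E=o(F(\lambda))$. Letting $\delta\downarrow0$ yields
$$F(\lambda+\ell)/F(\lambda)\to e^{-\alpha_q\ell},\tag{7}$$
uniformly in $u$ and in $\ell\in[0,\log 2]$. Iteration extends this to $\ell$ in any compact set.

*Step 3: dependence on the direction.* Put $F_k(w,\lambda)=\mathbb P^\eta(w^Tx^{(k)}>e^\lambda)$, and take $s=\alpha_q$ in $P_k$ and $\psi_k$. By stationarity, (6) and (7) hold almost surely for every $F_k$. For large $\lambda$,
$$\bar F:=\sup_wF_1(w,\lambda)\le\mathbb P^\eta(\|x^{(1)}\|>e^\lambda)\le C\nu\big(F_1(\cdot,\lambda-\log2)\big)\le C\inf_uP_1[F_1(\cdot,\lambda)](u).\tag{8}$$
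The last inequality uses (7) and Lemma 1(i).

The event $\{\|q_1\|>e^{\lambda/2}\}\cup\{S_1>\lambda/2\}$ has probability $o(\bar F)$. By (1), up to an error $o(\bar F)$, the value $F_0(u,\lambda)$ lies between the two numbers
$$\mathbb E^\eta\big[F_1(u_1,\lambda\pm2e^{-\lambda/2}-S_1);\ S_1\le\lambda/2\big].$$
Both equal $P_1[F_1(\cdot,\lambda)](u)+o(\bar F)$, uniformly in $u$. To see this, split the expectation into three ranges and then let $A\to\infty$:

- On $\{|S_1|\le A\}$, use (7).
- On $\{S_1<-A\}$, monotonicity bounds the integrand by $(e^{-\alpha_qA}+o(1))\bar F$.
- On $\{A<S_1\le\lambda/2\}$, iterating (7) bounds it by $Ce^{(\alpha_q+1)S_1}\bar F$.

With (8), we obtain
$$F_0(u,\lambda)=(1+o(1))\,P_1[F_1(\cdot,\lambda)](u),\qquad \sup_uF_0(u,\lambda)\le C\inf_uF_0(u,\lambda)$$
for large $\lambda$. The same statements hold at every index $k$.

The operators $Q_kf=P_k(f\psi_k)/(e^{\phi_k}\psi_{k-1})$ are Markov kernels with $Q_kf\ge c\nu(f)$ for $f\ge0$. For fixed $k$,
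$$F_0(\cdot,\lambda)/\psi_0=(1+o(1))\,e^{\Lambda_k(\alpha_q)}\,Q_1\cdots Q_k\big[F_k(\cdot,\lambda)/\psi_k\big].$$
Hence the ratio of the supremum to the infimum of $F_0(\cdot,\lambda)/\psi_0$ is at most $1+C\theta^k+o(1)$. Since $k$ is arbitrary, the theorem holds with $e_\eta=\psi_0$ and $L_\eta(t)=t^{\alpha_q}\nu(F_0(\cdot,\log t))$. $\square$

#### Proof of Theorem 2

(i) By Theorem 1, $\mathbb E^\eta\|x_\infty\|^s=\infty$ almost surely for $s>\alpha_q$. Thus $\alpha\le\alpha_q$.

Suppose $\gamma=0$, so that $|W_n|\le C$. Let $0<a<1$. At $s=\alpha_q$, the density (2) is a product of factors $Y_k$ with conditional mean one. By Lemma 1(i), $Y_k\le1/2$ with conditional probability at least $c$. The function $1+a(y-1)-y^a$ is nonnegative, and it is bounded away from zero on $[0,1/2]$. Therefore $Y_k^a$ has conditional mean at most $1-c_a<1$, and
$$\mathbb E^\eta\|v_n\|^{a\alpha_q}\le C(1-c_a)^n.$$
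Summing the series for $u^Tx_\infty$ gives $\mathbb E\|x_\infty\|^{a\alpha_q}<\infty$. Hence $\alpha=\alpha_q$.

Suppose $\gamma>0$. Let $A_n(s)=\min_\xi\mathbb E[\bar Z_{0,n}\mid\xi_0=\xi]$, omitting the conditioning in the i.i.d. case. Lemma 2(i) and the Markov property give $A_{n+k}\ge c_1A_nA_k$ on $\mathcal I$, for some $c_1>0$.

Let $\mathcal M_n$ be the martingale approximating $W_n$. Given $\xi_0$, it is centered, its second moment is asymptotic to $\gamma^2n$, and its fourth moment is $O(n^2)$. Its positive part therefore has mean at least $c\sqrt n$, so $A_n(\alpha_q)\to\infty$. By continuity, $c_1A_n(s)>1$ for some $n$ and some $s<\alpha_q$ in $\mathcal I$. It follows that $A_{jn}(s)\to\infty$ as $j\to\infty$.

Finally, (1) and Lemma 1(ii) imply
$$\mathbb E|u^Tx_\infty|^s\ge c\,\mathbb E\|v_n\|^s\qquad\text{for all }n.\tag{9}$$
Hence $\alpha\le s<\alpha_q$.

(ii) Put $N=\lfloor\lambda/\mu\rfloor$. By Lemma 6, Azuma's inequality and Borel–Cantelli, almost surely for all large $\lambda$ and all $n\in J_0$,
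$$|W_n-W_N|\le C\sqrt{(|n-N|+1)\log N},\qquad |\Lambda_n'(\alpha_q)-\mu n|\le C\sqrt{N\log N}.\tag{10}$$
For $\alpha_q+z\in\mathcal I$, Taylor's formula gives
$$\Lambda_n(\alpha_q+z)-(\alpha_q+z)\lambda=W_n-\alpha_q\lambda+z\big(\Lambda_n'(\alpha_q)-\lambda\big)+\tfrac12z^2\Lambda_n''(\alpha_q)+O(n|z|^3).\tag{11}$$
Choose $z$ to be a small negative constant times $(n-N)/N$. For some $c_2>0$, this gives
$$D_n(\lambda)\le W_n-\alpha_q\lambda-c_2(n-N)^2/N+C\log N\qquad(n\in J_0).\tag{12}$$
Combine (3), (5), (10) and (12) for an upper bound on $F$. Use (4) with $n=N$ and $s=\alpha_q$ for a lower bound. Almost surely,
$$\log F(\lambda)+\alpha_q\lambda=W_N+O(N^{1/3}\log N).$$
The claims now follow from Lemma 6 and the martingale limit theorems in Appendix A. $\square$

#### Proof of Theorem 3

Let $\lambda=\log t$, $N=\lfloor\lambda/\mu\rfloor$ and $\omega=\mu^2/(2\tau^2)$. Parametrize integers by $n=N+rN^{2/3}$, and set
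$$Y_N(r)=N^{-1/3}(W_n-W_N)-\omega r^2,$$
interpolating between grid points. By Lemma 6 and stationarity, $Y_N$ converges weakly, locally uniformly, to $\gamma\mathcal B(r)-\omega r^2$. The unique maximizer of the limit has the law of $(\gamma/\omega)^{2/3}\mathcal Z$.

*Step 1: expansion.* Put $s=\alpha_q+zN^{-1/3}$. Use (10), (11) and $\Lambda_n''(\alpha_q)/n\to\tau^2$. Almost surely, uniformly for bounded $r$ and $z$,
$$\Lambda_n(s)-s\lambda=W_N-\alpha_q\lambda+N^{1/3}\Big[Y_N(r)+\frac{\tau^2}{2}\Big(z+\frac{\mu r}{\tau^2}\Big)^2+o(1)\Big],\tag{13}$$
$$\Lambda_n'(s)-\lambda=N^{2/3}\big(\mu r+\tau^2z+o(1)\big).\tag{14}$$

*Step 2: localization.* We may assume $c_2\le\omega$ in (12). Consider the event
$$W_n-W_N-c_2(n-N)^2/N\le-N^{1/3}\qquad\text{for all }n\in J_0\text{ with }|r|>R.\tag{15}$$
Apply Doob's inequality on each block $2^jR<|r|\le2^{j+1}R$. For large $R$, the probability that (15) fails is at most
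$$\sum_{j\ge0}\frac{C2^jR}{(c_24^jR^2-1)^2}=O(R^{-3}).$$
Let $n_*=N+r_NN^{2/3}$ maximize $Y_N$ over $J_0$. Since $Y_N(0)=0$, we have $Y_N(r_N)\ge0$, and (15) implies $|r_N|\le R$. Weak convergence and uniqueness of the limiting maximizer therefore give
$$r_N\Longrightarrow(\gamma/\omega)^{2/3}\mathcal Z.\tag{16}$$

Fix $\varepsilon>0$, and choose $\beta>0$ with $\omega\beta^2\le c_0\mu\varepsilon^2/2$. Taking $R$ large and then $g>0$ small, the same two facts show the following. With probability as close to one as we wish, for all sufficiently large $N$, both (15) and
$$Y_N(r)\le Y_N(r_N)-g\qquad\text{whenever }|r|\le R,\ |r-r_N|>\beta\tag{17}$$
hold. We work on this event.

*Step 3: the slope.* Define
$$s_*=\alpha_q-\frac{\mu r_N}{\tau^2N^{1/3}},\qquad \Theta=W_N-\alpha_q\lambda+N^{1/3}Y_N(r_N).$$
Applying (4) at $(n_*,s_*)$, and using (13) and (14), we get $F(\lambda)\ge e^{\Theta-o(N^{1/3})}$.

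Now use Lemma 5 with $s=s_*$, $\ell=\log2$, $\delta=\varepsilon N^{-1/3}$ and $J=\{n:|r-r_N|\le\beta\}$. The lemma holds for every stepsize sequence, so these choices may depend on $\eta$. We bound the terms of $\mathcal E$ as follows.

- For $n\in J$, (13) gives $\Lambda_n(s_*)-s_*\lambda\le\Theta+N^{1/3}(\omega\beta^2+o(1))$. The prefactor is at most $e^{-c_0\mu\varepsilon^2N^{1/3}}$.
- For $n\notin J$ with $|r|\le R$, take $z=-\mu r/\tau^2$ in (13). By (17), $D_n(\lambda)\le\Theta-N^{1/3}(g-o(1))$.
- For $n\in J_0$ with $|r|>R$, (12) and (15) give $D_n(\lambda)\le\Theta-N^{1/3}+C\log N$.
- By (5) and (6), the remaining terms are at most $e^{-c\lambda}F(\lambda)$ in total.

Thus $\mathcal E\le e^{-c'N^{1/3}}F(\lambda)$ for some $c'>0$, and Lemma 5 gives
$$\Big|2^{s_*}\frac{F(\lambda+\log2)}{F(\lambda)}-1\Big|\le C\varepsilon N^{-1/3}$$
for large $N$, with $C$ independent of $\varepsilon$. Since $\varepsilon$ is arbitrary, $N^{1/3}(\alpha_\eta(t)-s_*)\to0$ in probability. The theorem follows from (16), the symmetry of $\mathcal Z$, and
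$$\mu^{1/3}\,\frac{\mu}{\tau^2}\Big(\frac\gamma\omega\Big)^{2/3}=\Big(\frac{2\gamma}{\tau}\Big)^{2/3}.\qquad\square$$

### C.2 Proofs of Results in Section 4

#### Proof of Proposition 1

Under (A3), the law of $\|M_ku\|$ does not depend on $u$. Hence $\psi_k^s\equiv1$ and $\phi_k(s)=\log h(s;\eta_k)$. It remains to use $\Lambda=\mathbb E\phi_1$. $\square$

#### Proof of Proposition 2

Suppose $\gamma=0$, and set $s=\alpha_q$. Then $\bar Z_{0,n}\asymp1$ almost surely. By continuity, this holds for every finite stepsize string in the support of the schedule.

First assume (A3). In case (i), we obtain $h(s;\eta)=1$ at two different stepsizes. In case (ii), we obtain
$$h(s;\eta)h(s;\eta')=h(s;\eta')h(s;\eta'')=1.$$
Both conclusions are impossible if $h(s;\cdot)-1$ has the sign of a strictly increasing function. We now show that it does.

Put $\kappa=\eta\sigma^2/b$. As in GHSZ, $\|M_1e_1\|^2$ has the law of $(1-\kappa X)^2+\kappa^2XY$, with independent $X\sim\chi^2_b$ and $Y\sim\chi^2_{d-1}$. This equals $1+V\kappa R(\kappa R-2)$, where $R=X+Y$ and $V=X/R$ are independent. The function
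$$p(x)=\mathbb E\big(1+Vx(x-2)\big)^{s/2}-1$$
has the sign of $x-2$ for $x>0$. Moreover, $h(s;\eta)-1=\mathbb E\,p(\kappa R)$ is a positive multiple of
$$\int_0^\infty p(x)\,x^{(b+d-3)/2}\,e^{-(x-2)/(2\kappa)}\,dx .$$
For each $x\ne2$, the integrand is strictly increasing in $\kappa$. This proves the claim.

It remains to treat case (i) with $s\ge1$. There are $\eta<\eta'$ whose constant sequences both satisfy $\bar Z_{0,n}\asymp1$. Let $\psi$ be the eigenfunction for the constant sequence $\eta'$; its eigenvalue must be one. Put $U(v)=\|v\|^s\psi(v/\|v\|)$. By the construction in Lemma 2, $U$ is a limit of multiples of the convex functions $v\mapsto\mathbb E\|M_n\cdots M_1v\|^s$, so it is convex.

With $a=\eta/\eta'$, the update matrices satisfy $M(\eta)=(1-a)I+aM(\eta')$. Hence
$$U(M(\eta)u)\le(1-a)U(u)+aU(M(\eta')u).$$
When $\|M(\eta)u\|$ is small enough, the gap in this inequality is at least $(1-a)U(u)/2$. By Lemma 1(i), this event has probability bounded below uniformly in $u$. Therefore $\mathbb EU(M(\eta)u)\le(1-c)U(u)$. This forces $\bar Z_{0,n}\to0$ for the constant sequence $\eta$, a contradiction. $\square$

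#### Proof of Proposition 3

Here $h(2;\eta)=1-2\eta+2\eta^2+\eta^2/d$. Its two values are $\frac12+\frac1{4d}$ and $\frac{13}8+\frac{25}{16d}$.

Their mean exceeds one, so $\mathbb E\|v_n\|^2\to\infty$. Their product is at most $3105/3136$ for $d\ge7$. Thus $2\rho\le\Lambda(2)<0$ and $\alpha_q>2$, while (9) gives $\mathbb E\|x_\infty\|^2=\infty$.

As $d\to\infty$, the law of large numbers and uniform moment bounds give $h(s;\eta)\to(1-2\eta+2\eta^2)^{s/2}$. Hence $\Lambda(s)\to\frac s4\log\frac{13}{16}<0$ for every $s>0$, and $\alpha_q\to\infty$. $\square$

### C.3 Proofs of Results in Appendix B

#### Proof of Lemma 1

(i) Condition on all feature vectors in the batch except one, denoted $a$. Then $M_ku=w-(\eta_k/b)\,a(a^Tu)$ for a fixed vector $w$. On each half-space $\{\pm a^Tu>0\}$, the map $a\mapsto a(a^Tu)$ is a diffeomorphism with Jacobian $2|a^Tu|^d$. So $M_ku$ has a density.

With probability at least $c$, we have $\|w-u\|\le1/4$. For $\|v\|\le1/2$, the vector $z=(b/\eta_k)(w-v)$ then satisfies $z^Tu\ge b/(4\eta_u)$ and $\|z\|\le2b/\eta_l$. Its preimage $z/\sqrt{z^Tu}$ lies in a fixed compact set, so (A1) gives the lower bound on the density. Finally, $\|M_ku\|\ge2$ whenever $(a^Tu)^2\ge3b/\eta_l$.

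(ii) Condition on everything except one noise variable $\zeta_i$ in batch $k+1$. Then $u^Tx^{(k)}$ equals $(\eta_{k+1}/b)(u^Ta_i)\zeta_i$ plus a constant. We have $\mathbb P(|u^Ta_i|\ge1)\ge c$. Since $\zeta_i$ is non-constant, also $\inf_a\mathbb P(|\zeta_i-a|>c)\ge c$. $\square$

#### Proof of Lemma 2

By Lemma 1(i), $c\nu(f)\le P_k^sf\le C\sup f$ for $f\ge0$. Also, $\int\|Aw\|^s\nu(dw)\ge c\|A\|^s$ for every matrix $A$. For $n>k$, it follows that
$$\bar Z_{k,n}\ge Z_{k,n}(u)\ge c\bar Z_{k+1,n}\ge c\bar Z_{k,n}.$$
Consequently, the Markov kernels $f\mapsto P_j^s(fZ_{j,n})/Z_{j-1,n}$ dominate $c\nu$, and each contracts oscillations by a factor $\theta$. Thus, for every $g\asymp1$,
$$\frac{\sup_u\,(P^s_{k+1}\cdots P^s_ng/Z_{k,n})}{\inf_u\,(P^s_{k+1}\cdots P^s_ng/Z_{k,n})}\le1+C\theta^{n-k}.\tag{18}$$
Take $g=Z_{n,n'}/\bar Z_{n,n'}$ with $n'>n$. We see that $Z_{k,n}/\nu(Z_{k,n})$ converges uniformly to a limit $\psi_k^s$, with error at most $C\theta^{n-k}$. Set $e^{\phi_k(s)}=\nu(P_k^s\psi_k^s)$. The eigenvalue relation and (ii) follow. For (i), use $Z_{k,n}\asymp P^s_{k+1}\cdots P^s_n\psi_n^s$.

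For (iii), write $\psi_k=\psi_k^{s_0}$. For small complex $z$, define
$$Q_k^zf=\frac{P_k^{s_0+z}(f\psi_k)}{e^{\phi_k(s_0)}\psi_{k-1}},\qquad \Psi_kf=\frac{Q_k^zf}{\nu(Q_k^zf)}.$$
The operator $Q_k^z$ is holomorphic in $z$, with $\|Q_k^z-Q_k^0\|\le C|z|$ in the supremum norm. The Markov kernel $Q_k^0$ contracts $\operatorname{osc}f=\sup_{u,w}|f(u)-f(w)|$ by a factor $\theta$.

Let $\mathcal D$ be the set of complex functions with $\nu(f)=1$ and $\operatorname{osc}f\le\varepsilon$. For $f,g\in\mathcal D$, we have $\|f-g\|_\infty\le\operatorname{osc}(f-g)$ and $|\nu(Q_k^zf)-1|\le\varepsilon+C|z|$. Expanding the quotient gives
$$\operatorname{osc}\Psi_kf\le\frac{\theta\varepsilon+C|z|}{1-\varepsilon-C|z|},\qquad \operatorname{osc}(\Psi_kf-\Psi_kg)\le\big(\theta+C(\varepsilon+|z|)\big)\operatorname{osc}(f-g).$$
Choose $\varepsilon$ small, and then $|z|$ small. The $\Psi_k$ are then uniform contractions of $\mathcal D$. Hence
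$$f_k^z=\lim_{n\to\infty}\Psi_{k+1}\circ\cdots\circ\Psi_n(1)$$
exists and is holomorphic in $z$.

For real $z$, (18) shows that $\psi_k^{s_0+z}=f_k^z\psi_k/\nu(f_k^z\psi_k)$. So $e^{\phi_k(s_0+z)-\phi_k(s_0)}$ extends holomorphically to a disc that does not depend on $k$ or $\eta$, and it stays close to one there. Cauchy's estimates bound the derivatives of $\phi_k$.

Finally, let $\Delta(s)$ be the difference of $\phi_k(s)$ for two sequences that agree up to index $n$. Then $|\Delta|\le C\theta^{n-k}$ and $|\Delta''|\le C$ near $s_0$. Taylor's formula gives $|\Delta'(s_0)|\le C\theta^{(n-k)/2}$. $\square$

#### Proof of Lemma 3

Under $\widetilde{\mathbb P}_s$, the conditional law of $(u_k,S_k-S_{k-1})$ given the past depends only on $k$ and $u_{k-1}$. By Lemmas 1 and 2, it dominates $p_0\,\nu\otimes\mathrm{Leb}|_{[-4,-1]}$ for a constant $p_0>0$.

We may therefore construct the process by tossing an independent coin with success probability $p_0$ at each step. On success, draw $u_k\sim\nu$ and set $S_k-S_{k-1}=U_k+\ell\beta_k$. Here $U_k$ is uniform on $[-3,-2]$, $\beta_k$ is a fair $\{0,1\}$ variable, and all draws are independent. On failure, use the residual kernel.

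The number $K$ of successes is $\mathrm{Bin}(n,p_0)$. Given everything except the $\beta_k$, the direction $u_n$ is fixed, and
$$S_n=R+\ell B,\qquad B\sim\mathrm{Bin}(K,1/2),\tag{19}$$
with $R$ and $K$ fixed.

(i) Adding $\ell$ to $S_n$ replaces $B$ by $B+1$. The ratio
$$\frac{\mathbb P(B=j)}{\mathbb P(B=j+1)}=\frac{j+1}{K-j}$$
is at most $1+\delta$ unless $j-K/2>(\delta K/2-1)/(2+\delta)$. By Hoeffding's inequality, the exceptional values have probability at most $Ce^{-c\delta^2K}$. Averaging over $K$ proves (i).

(ii) Take $\ell=1$. Lemma 2 gives
$$\widetilde{\mathbb E}_se^{zS_n}\asymp e^{\Lambda_n(s+z)-\Lambda_n(s)}\le e^{z\Lambda_n'(s)+Cnz^2}.\tag{20}$$
Choosing $z=\pm n^{-1/2}$ shows that $S_n$ is concentrated within $O(\sqrt n)$ of $\Lambda_n'(s)$. Likewise, $B$ is concentrated within $O(\sqrt n)$ of $K/2$. So, with probability at least $1/2$,
$$K\ge p_0n/2,\qquad |R+K/2-\Lambda_n'(s)|\le C\sqrt n .$$
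On this event, let $j$ be the integer with $R+j\in(\lambda,\lambda+1]$. It satisfies
$$|j-K/2|\le|\lambda-\Lambda_n'(s)|+C\sqrt n\le K/2.$$
Use the elementary bound $\mathbb P(B=j)\ge(K+1)^{-1}e^{-4(j-K/2)^2/K}$, and then undo the tilt (2).

(iii) By (19) with $\ell=1$, Cauchy–Schwarz and Jensen,
$$\widetilde{\mathbb E}_se^{zS_n}\cdot\widetilde{\mathbb E}_se^{-zS_n}\ge\big(\widetilde{\mathbb E}_s\cosh(z/2)^K\big)^2\ge\cosh(z/2)^{2p_0n}.$$
With (20), this yields $\Lambda(s+z)+\Lambda(s-z)-2\Lambda(s)\ge2p_0\log\cosh(z/2)$. Hence $\tau^2\ge p_0/4$. $\square$

#### Proof of Lemma 4

Define
$$E_n(\lambda)=\Big\{\|v_n\|\|q_{n+1}\|>\frac{e^\lambda}{2(n+1)^2}\Big\}.$$
Since $\sum_{n\ge0}\frac1{2(n+1)^2}<1$, the event $\{u^Tx_\infty>e^\lambda\}$ is contained in $\bigcup_nE_n(\lambda)$. Markov's inequality and Lemma 2(i) give $\mathbb P^\eta(E_n(\lambda))\le C\pi_ne^{D_n(\lambda)}$. This proves (3).

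For (4), use (1) with $k=1$ and then Lemma 1(i):
$$F(\lambda)+\mathbb P^\eta(\|q_1\|>e^\lambda)\ge\mathbb P^\eta(v_1^Tx^{(1)}>2e^\lambda)\ge c\,\mathbb P^\eta(\|x^{(1)}\|>8e^\lambda).$$
Decompose $u^Tx^{(1)}$ at step $n$, as in (1), and apply Lemma 1(ii). The right side is at least $c\,\mathbb P^\eta(\|M_n\cdots M_2u\|>Ce^\lambda)$.

Now apply Lemma 3(ii) to the shifted stepsize sequence. The shift changes $\Lambda_n$ and $\Lambda_n'$ by $O(1)$. Finally, $\mathbb P^\eta(\|q_1\|>e^\lambda)\le Ce^{-(\alpha_q+1)\lambda}$. $\square$

#### Proof of Lemma 5

Let $k=\lfloor\kappa\lambda\rfloor$, where $0<\kappa<1/(2\mu)$ is a small constant. Minkowski's inequality gives $\mathbb E^\eta|T_k|^{2\alpha_q+4}\le C^{k+1}$. For $\kappa$ small enough, it follows that
$$\mathbb P^\eta\big(|T_k|>e^{(1-\kappa)\lambda}\big)\le Ce^{-(\alpha_q+1)\lambda}.\tag{21}$$

For $v\in\mathbb R^d$, let $G(v)$ be the $\mathbb P^\eta$-probability that $v^Tx^{(k)}>1$ and that
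$$\|M_n\cdots M_{k+1}v\|\,\|q_{n+1}\|>\frac1{2(n+1)^2}\qquad\text{for some }n\in J.$$
By Markov's inequality,
$$G(v)\le A\|v\|^s,\qquad A=C\sum_{n\in J}\pi_ne^{\Lambda_n(s)-\Lambda_k(s)}.$$
Put $\widehat F(z)=\mathbb E^\eta G(e^{-z}v_k)$. As in the proof of (3), for $z\ge\lambda-1$,
$$0\le\mathbb P^\eta(v_k^Tx^{(k)}>e^z)-\widehat F(z)\le\sum_{n\notin J}\mathbb P^\eta(E_n(z))\le C\mathcal E.$$
Set $\varepsilon=2e^{-\kappa\lambda}$. Together with (1) and (21), this gives
$$\widehat F(z+\varepsilon)-C\mathcal E\le F(z)\le\widehat F(z-\varepsilon)+C\mathcal E,\qquad z\in\{\lambda,\lambda+\ell\}.\tag{22}$$

Changing measure by (2), we have
$$e^{sz}\widehat F(z)=e^{\Lambda_k(s)}\psi_0^s(u)\,\widetilde{\mathbb E}_s\,g(u_k,S_k-z),\qquad g(w,y)=\frac{e^{-sy}G(e^yw)}{\psi_k^s(w)}\in[0,CA].$$
Apply Lemma 3(i), and choose $c_0$ small relative to $\kappa$. Whenever $|z-z'|\le1$,
$$e^{sz'}\widehat F(z')\le(1+\delta)e^{sz}\widehat F(z)+Ce^{s\lambda}\mathcal E .$$
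Use this first with $(z',z)=(\lambda+\ell-\varepsilon,\lambda+\varepsilon)$ and then with $(z',z)=(\lambda-\varepsilon,\lambda+\ell+\varepsilon)$. By (22), each of $F(\lambda)$ and $e^{s\ell}F(\lambda+\ell)$ is at most $(1+\delta)e^{2s\varepsilon}$ times the other, plus $C\mathcal E$. This proves the lemma. $\square$

#### Proof of Lemma 6

Let $f_k$ denote either $\phi_k(\alpha_q)$ or $\phi_k'(\alpha_q)-\mu$. Both are bounded and centered. For $j\ge1$, set
$$d_{k,j}=\mathbb E[f_k\mid\mathcal F_{k+j}]-\mathbb E[f_k\mid\mathcal F_{k+j-1}].$$
Lemma 2 gives $|d_{k,j}|\le C\theta^j$. By the Markov property, $f_k=g(\xi_k)+\sum_{j\ge1}d_{k,j}$ for a bounded centered function $g$.

Let $\mathcal P$ be the transition operator of $\xi$. The equation $\hat g-\mathcal P\hat g=g$ has a bounded solution. This follows from irreducibility in the finite case, and $\hat g=g$ works in the i.i.d. case. The variables
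$$\Delta_n=\hat g(\xi_n)-\mathcal P\hat g(\xi_{n-1})+\sum_{j\ge1}d_{n-j,j}$$
are bounded, stationary, ergodic martingale differences, and
$$\Big|\sum_{k=1}^n(f_k-\Delta_k)\Big|\le2\|\hat g\|_\infty+C\sum_{j\ge1}j\theta^j\le C.$$
By Lemma 2(i), $\log\bar Z_{0,n}=W_n+O(1)$ at $s=\alpha_q$. So the limit defining $\gamma^2$ exists and equals $\mathbb E\Delta_1^2$ for $f_k=\phi_k(\alpha_q)$. $\square$
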